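# Sharp Error Constants for Systems of Quasivariational Inequalities with Weakly Continuous Operators on Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine by how much a variational inequality on a unit ball can fail to be solvable when its operator is weak-to-weak continuous and bounded by 1. In $\ell_2$, the worst gap is exactly $1/(2e^{3/2})$. For $1<p<\infty$, we compute it in $\ell_p$, and in $L_p$ we identify it with the best constant of a martingale inequality. Its supremum over all separable reflexive spaces is the root $0.4639\ldots$ of $\gamma=e^{\gamma/2-1}$. The same bounds hold for systems of properly quasiconvex vector quasivariational inequalities whose constraint sets are moving balls, and we apply them to a Debreu-type problem. For quasisaddle-point problems in the unit ball of $\ell_2$ that are coupled by the inner product and have weakly continuous convex constraints, we show that the worst duality gap is exactly $1/2$.

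**Key Words.** Systems of vector quasivariational inequalities, weakly continuous operators, sharp constants, quasisaddle points, Debreu-type equilibrium problems.

## 1. Introduction and Formulations

In 2005, Ansari, Lin, and Su (Ref. 1) proved an existence theorem for systems of simultaneous vector quasiequilibrium problems with jointly continuous data. They applied it to variational-like inequalities, quasisaddle points, and Debreu-type equilibria. The first application, their Corollary 3.3, uses a lemma quoted from Ding and Tarafdar (Ref. 2), according to which the evaluation map $L(E,Z)\times E\to Z$ is jointly continuous for the $\sigma$-topology. For the topology of pointwise convergence, however, this map is in general only separately continuous.

The distinction affects solvability. In finite dimensions, every continuous variational inequality on a ball has a solution (Ref. 3). In an infinite-dimensional Hilbert space, Frasca and Villani (Ref. 4) found a continuous affine operator, hence a weakly continuous one, for which there is none. Additional hypotheses that restore solvability were studied by Ricceri and by Saint Raymond; see Refs. 5–7 and references therein. For the Brouwer theorem, the size of the failure in infinite dimensions is the subject of the minimal displacement problem (Ref. 8). We know of no earlier determination of the corresponding quantity for weakly continuous variational inequalities.

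Throughout the paper, $E$ is a real separable reflexive Banach space, and $B$ and $B^*$ are the closed unit balls of $E$ and $E^*$. Unless the norm is mentioned, subsets of these spaces carry the weak topology. In particular, weakly continuous means weak-to-weak continuous. Also, $1<p<\infty$, $1/p+1/q=1$, and $L_p=L_p[0,1]$. We put
$$\operatorname{gap}(y,x)=\sup_{u\in B}\langle y,x-u\rangle=\langle y,x\rangle+\|y\|,\qquad \Gamma(E)=\sup_A\,\inf_{x\in B}\operatorname{gap}(Ax,x),$$
where $A$ ranges over the weakly continuous maps from $B$ to $B^*$.

In $\ell_2$, a weak limit of Galerkin solutions satisfies $Ax=-\lambda x$ with $0\le\lambda\le1$. Its gap is $\lambda\|x\|(1-\|x\|)$, so $\Gamma(\ell_2)\le1/4$. This estimate is not optimal. In Section 3, we prove that
$$\Gamma(\ell_p)=\gamma_p:=\frac1p\exp\Big(\frac{1-q^p}{q}\Big),\qquad \sup_E\Gamma(E)=\lim_{p\downarrow1}\Gamma(L_p)=\gamma_*,$$
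where $\gamma_*=0.4639\ldots$ is the root in $(0,1)$ of $\gamma=e^{\gamma/2-1}$. In particular,
$$\Gamma(\ell_2)=\frac1{2e^{3/2}}=0.1115\ldots.$$
The operators giving the lower bounds are continuous for the norm topologies as well. We also express $\Gamma(L_p)$ exactly in terms of dyadic martingales, although we have no closed form for it when $p\ne2$. Section 4 treats quasisaddle points in $\ell_2$, and Section 5 treats a Debreu-type problem.

Some of the ideas have precedents. Paths running through infinitely many independent directions were used by Klee (Ref. 9) and by Lin and Sternfeld (Ref. 10) to construct maps without fixed points. Successive weakly null increments underlie the asymptotic structures of Ref. 11. The logarithmic extremal profiles resemble those arising in prophet inequalities and minimax-regret pricing (Refs. 12–13).

The upper bounds hold for systems of the following kind. Let $I$ be any index set. For each $i\in I$, we are given:

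- a nonempty weakly compact convex subset $X_i$ of a separable reflexive space $E_i$ with unit ball $B_i$;
- a nonempty compact convex subset $Y_i$ of a locally convex space;
- a locally convex space $Z_i$, a closed convex pointed cone $P_i\subseteq Z_i$, and a point $\omega_i\in\operatorname{int}P_i$.

Let $X=\prod_iX_i$ and $Y=\prod_iY_i$. Let $T_i:X\to2^{Y_i}$ have a closed graph and nonempty convex values. Let
$$S_i(x)=c_i(x)+r_i(x)B_i\subseteq X_i,\tag{1}$$
where $c_i:X\to X_i$ and $r_i:X\to[0,\infty)$ are continuous. Given $\theta_i:X\times Y\to L(E_i,Z_i)$ and $\delta_i\ge0$, we consider the following system of vector quasivariational inequalities:

(SVQVI)$_\delta$ Find $(\bar x,\bar y)\in X\times Y$ such that, for each $i\in I$, $\bar x_i\in S_i(\bar x)$, $\bar y_i\in T_i(\bar x)$, and
$$\langle\theta_i(\bar x,\bar y),u-\bar x_i\rangle+\delta_i\,r_i(\bar x)\,\omega_i\in P_i,\qquad\forall u\in S_i(\bar x).$$

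When all $\delta_i$ vanish, this is a problem of the form (SGVQVLIP)(I) of Ref. 1.

## 2. Preliminaries

All topological spaces are Hausdorff, and $t^+=\max\{t,0\}$. A map $f$ into an ordered vector space is properly quasiconvex if, for each point $z$ of each segment $[u,v]$ in its domain, $f(z)\le f(u)$ or $f(z)\le f(v)$.

**Definition 2.1.** A *scheme* on a Banach space $F$ is a sequence $(Q_n)_{n\ge1}$ of finite-rank linear operators such that $\|Q_n\|\le1$, $Q_kQ_n=Q_{\min\{k,n\}}$, and $\|Q_ny-y\|\to0$ for all $y\in F$. Its *defect* is
$$D(F)=\sup\Big\{\sum_n\pi_n\|Q_ny\|-\Big\|\sum_n\pi_nQ_ny\Big\|\Big\},$$
where the supremum is over $\|y\|\le1$ and all finitely supported probability vectors $(\pi_n)$.

On $\ell_q$, we always let $Q_n$ be the truncation to the first $n$ coordinates. On $L_q$, we let $Q_n$ average over the dyadic intervals of length $2^{-n}$. Thus, $D(L_q)$ is the best constant in a reverse triangle inequality for dyadic martingales. The space $C[0,1]$ has a monotone basis, and hence a scheme. It contains every separable Banach space isometrically (Ref. 14).

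**Lemma 2.1.** See Ref. 15. Let $\mathcal G$ be a family of continuous convex real functions on a nonempty compact convex set $K$. Suppose that every finite convex combination of members of $\mathcal G$ takes a value at most $\delta$. Then, there is $z\in K$ with $g(z)\le\delta$ for all $g\in\mathcal G$.

**Lemma 2.2.** Let $E^*$ be isometric to a subspace of a Banach space $F$ with a scheme. Then, there is a map $\Xi:B^*\to2^B$, with a closed graph and nonempty convex values, such that $\operatorname{gap}(y,x)\le D(F)$ whenever $x\in\Xi(y)$.

**Proof.** Regard $E^*$ as a subspace of $F$, and let $K$ be the unit ball of $F^*$ with the weak* topology. For $y\in B^*$, put
$$\widehat\Xi(y)=\{z\in K: z(Q_ny)+\|Q_ny\|\le D(F)\ \text{ for all }n\}.$$
This set is convex. It is nonempty by Lemma 2.1, since
$$\min_{z\in K}\sum_n\pi_n\big[z(Q_ny)+\|Q_ny\|\big]=\sum_n\pi_n\|Q_ny\|-\Big\|\sum_n\pi_nQ_ny\Big\|.$$
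Each $Q_n$ is weak-to-norm continuous. Hence, the graph of $\widehat\Xi$ is closed, and so compact.

Restriction to $E^*$ is a continuous affine map from $K$ to $B$. Let $\Xi(y)$ be the image of $\widehat\Xi(y)$. Then, $\Xi$ has a compact graph and nonempty convex values, and the estimate follows by letting $n\to\infty$. □

**Lemma 2.3.** Every scheme satisfies $D(F)\le\gamma_*$.

**Proof.** For $c,m\in(0,1]$, let $G_c(m)=\min\{1,c(2/m-1)\}$. With $z=(1+c)/(2c)\ge1$, integration gives
$$\int_0^1G_c(m)\,dm-c=\frac{\log z}{z-1/2}.$$
The derivative of the right side has the sign of $1-1/(2z)-\log z$, which decreases strictly from $1/2$ to $-\infty$ on $[1,\infty)$. At its zero, the right side equals $1/z$, and $1/z=\gamma_*$. Therefore,
$$\max_{0<c\le1}\Big(\int_0^1G_c(m)\,dm-c\Big)=\gamma_*.\tag{2}$$

Let $\|y\|\le1$, and let $(\pi_n)_{n\le N}$ be a probability vector with $\pi_N>0$. Put
$$m_n=\sum_{k\ge n}\pi_k,\qquad g=\sum_n\pi_nQ_ny,\qquad c=\|g\|.$$
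With $Q_0=0$, we have $(Q_k-Q_{k-1})g=m_k(Q_k-Q_{k-1})y$. Summation by parts yields
$$Q_ny=\frac{Q_ng}{m_n}-\sum_{k<n}\Big(\frac1{m_{k+1}}-\frac1{m_k}\Big)Q_kg,\qquad n\le N.$$
Since $m_1=1$, it follows that $\|Q_ny\|\le c(2/m_n-1)$. If $c=0$, all these norms vanish. Otherwise, since $G_c$ is nonincreasing,
$$\sum_n\pi_n\|Q_ny\|\le\sum_n(m_n-m_{n+1})G_c(m_n)\le\int_0^1G_c(m)\,dm.$$
The conclusion follows from (2). □

We shall use the Kakutani theorem in the following form.

**Theorem 2.1.** See Ref. 16. Let $K$ be a nonempty compact convex subset of a locally convex space. Every map $K\to2^K$ with a closed graph and nonempty convex values has a fixed point.

## 3. Existence and Nonexistence Results for (SVQVI)

In this section, we first solve (SVQVI)$_\delta$. We then construct operators which show that the errors cannot be reduced in $\ell_p$ or $L_p$, and we evaluate the constants.

**Theorem 3.1.** For each $i\in I$, assume that the following conditions are satisfied:

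(i) For each $u\in E_i$, the map $(x,y)\mapsto\langle\theta_i(x,y),u\rangle$ is continuous.

(ii) For each $(x,y)$, the map $u\mapsto\langle\theta_i(x,y),u\rangle$ is properly quasiconvex on $E_i$.

(iii) $\omega_i-\langle\theta_i(x,y),u\rangle\in P_i$ for all $(x,y)$ and all $u\in B_i$.

(iv) $E_i^*$ embeds isometrically in a space $F_i$ with a scheme, and $\delta_i\ge D(F_i)$.

Then, (SVQVI)$_\delta$ has a solution. Condition (iv) can always be satisfied with $\delta_i=\gamma_*$.

**Proof.** Fix $i$ and $(x,y)$, and write $L=\theta_i(x,y)$. Applying (ii) at the midpoint of $[-u,u]$, we get $Lu\in P_i\cup(-P_i)$ for every $u$. The range of $L$ therefore has dimension at most one. Otherwise, a plane minus its origin, which is connected, would be split by $P_i$ and $-P_i$ into two disjoint nonempty relatively closed sets.

Let $\chi$ be the Minkowski functional of the convex neighborhood $\omega_i-P_i$ of $0$. It is continuous, and for $t\ge0$,
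$$\chi(z)\le t\iff t\omega_i-z\in P_i.$$
The function $\chi(z)-\chi(-z)$ is linear on each line through the origin. Hence,
$$\langle\lambda_i(x,y),u\rangle=\chi(Lu)-\chi(-Lu)$$
defines a linear functional on $E_i$. By (iii) and (i), $\lambda_i$ is a weakly continuous map from $X\times Y$ to $B_i^*$. Moreover, for $t\ge0$,
$$\langle\lambda_i(x,y),u\rangle\ge-t\ \Longrightarrow\ Lu+t\omega_i\in P_i.\tag{3}$$
Indeed, this is clear if $Lu\in P_i$. If $Lu\in-P_i$, then $\chi(Lu)=0$, and so $\chi(-Lu)\le t$.

Let $\Xi_i$ be given by Lemma 2.2. The map
$$(x,y)\mapsto\prod_i\big[c_i(x)+r_i(x)\,\Xi_i(\lambda_i(x,y))\big]\times\prod_iT_i(x)$$
has a closed graph and nonempty convex values in $X\times Y$. By Theorem 2.1, it has a fixed point $(\bar x,\bar y)$. Thus, $\bar y_i\in T_i(\bar x)$ and $\bar x_i=c_i(\bar x)+r_i(\bar x)z_i$, where $z_i\in B_i$ and $\operatorname{gap}(\lambda_i(\bar x,\bar y),z_i)\le\delta_i$. By (1),
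$$\langle\lambda_i(\bar x,\bar y),u-\bar x_i\rangle\ge-\delta_ir_i(\bar x),\qquad\forall u\in S_i(\bar x),$$
and (3) shows that $(\bar x,\bar y)$ is a solution. The last assertion follows from Lemma 2.3 with $F_i=C[0,1]$. □

The lower bounds rest on the following notion.

**Definition 3.1.** Let $y_1,\dots,y_N\in B^*$, and put $y_0=0$ and $d_k=y_k-y_{k-1}$. The sequence $(y_k)$ is *escaping* if there are norm-continuous maps $H_k:(0,1]^k\to E^*$ such that:

(a) $\big\|\sum_k a_kH_k(s_1,\dots,s_k)\big\|=\big\|\sum_ka_kd_k\big\|$ for all $a\in\mathbb R^N$ and $s\in(0,1]^N$;

(b) for $k\ge2$ and $x\in E$, we have $\langle H_k(s_1,\dots,s_k),x\rangle\to0$ as $s_k\to0$, uniformly in $s_1,\dots,s_{k-1}$.

Since the norm is weakly lower semicontinuous, (a) and (b) imply that
$$\|y_{k-1}\|\le\|y_{k-1}+td_k\|,\qquad\forall t\in\mathbb R.\tag{4}$$

**Lemma 3.1.** If $E=\ell_p$ or $E=L_p$, then $(Q_1y,\dots,Q_Ny)$ is escaping for all $y\in B^*$ and all $N$.

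**Proof.** Let $E=\ell_p$. Split the unit vector basis of $\ell_q$ into $N$ infinite sequences $(g_{k,j})_{j\ge1}$. When $1/s=j+t$, with $j\ge1$ an integer and $0\le t\le1$, put
$$\zeta_k(s)=(1-t)^{1/q}g_{k,j}+t^{1/q}g_{k,j+1}.\tag{5}$$
This is a norm-continuous path of unit vectors which tends weakly to $0$ as $s\to0$. Different paths have disjoint supports, as do the $d_k$. Hence, $H_k=\|d_k\|\zeta_k(s_k)$ satisfies (a) and (b).

Let $E=L_p$, and let $\varepsilon_k$ be the Rademacher functions. Then,
$$d_1=h_1(\varepsilon_1),\qquad d_k=h_k(\varepsilon_1,\dots,\varepsilon_{k-1})\,\varepsilon_k\quad(k\ge2)$$
for suitable real functions $h_k$. It suffices to construct $H_k$ in $L_q([0,1]^N)$, which is isometric to $L_q$. Put
$$\rho_s(t)=\operatorname{sgn}\sin\frac{t-1/2}{s},\qquad t\in[0,1].$$
This function takes each of the values $\pm1$ on a set of measure $1/2$, and $s\mapsto\rho_s$ is continuous in measure. Also, $\int\phi\rho_s\to0$ as $s\to0$ for every $\phi\in L_1$, because this holds for indicators of intervals.

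Define $H_k(s)$ by substituting $\rho_{s_j}(t_j)$ for $\varepsilon_j$ in $d_k$. The joint distribution is unchanged, which gives (a). Norm continuity follows from bounded convergence. Finally, for $k\ge2$,
$$|\langle H_k(s),x\rangle|\le\max|h_k|\int\Big|\int_0^1x(t)\rho_{s_k}(t_k)\,dt_k\Big|\prod_{j\ne k}dt_j,$$
and dominated convergence gives (b). □

The operator in the next lemma adds the increments one at a time and stops as soon as $x$ responds badly to the current sum. Stopping is a discontinuous decision. It is made weakly continuous by sending all later increments weakly to zero near the stopping threshold.

**Lemma 3.2.** Let $(y_1,\dots,y_N)$ be escaping, and let $\psi:[0,1]\to\mathbb R$ be nondecreasing. Suppose that no $x\in B$ satisfies $-\langle y_k,x\rangle\ge\psi(\|y_k\|)$ for all $k=1,\dots,N$. Then, there are $\eta>0$ and a map $A:B\to B^*$, both weakly continuous and norm continuous, such that
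$$\|Ax\|\ge\|y_1\|,\qquad-\langle Ax,x\rangle\le\psi(\|Ax\|)-\eta,\qquad\forall x\in B.$$

**Proof.** *Step 1: Thresholds.* By the compactness of $B$, there is $\eta>0$ such that
$$\max_k\big[\psi(\|y_k\|)+\langle y_k,x\rangle\big]\ge(N+1)\eta,\qquad\forall x\in B.$$
Put $b_k=\psi(\|y_k\|)-(N+2-k)\eta$. Then,
$$\text{for each }x\in B,\text{ there is }k\text{ with }-\langle y_k,x\rangle\le b_k.\tag{6}$$
By (4), the norms $\|y_k\|$ are nondecreasing, and so
$$b_k\le\psi(\|y_k\|)-2\eta,\qquad b_{k-1}+\eta\le b_k\quad(k\ge2).\tag{7}$$

*Step 2: Stopping rule.* Starting with $s_1\equiv1$, define recursively, for $k=1,\dots,N$,
$$A_k(x)=\begin{cases}H_k(s_1(x),\dots,s_k(x)),&s_k(x)>0,\\0,&s_k(x)=0,\end{cases}$$
$$V_k(x)=-\langle A_1(x)+\dots+A_k(x),x\rangle,\qquad s_{k+1}(x)=\min\{s_k(x),(V_k(x)-b_k)^+\}.$$
The sets $O_k=\{x\in B:s_k(x)>0\}$ decrease with $k$, and $O_1=B$.

Suppose that $s_1,\dots,s_k$ are weakly continuous. Then, $O_k$ is open, and $A_1,\dots,A_k$ are weak-to-norm continuous on it. By (b), $A_k$ is weakly continuous at the points outside $O_k$ as well. Furthermore, $V_k$ and $s_{k+1}$ are weakly continuous on $O_k$. At the remaining points, $s_{k+1}$ is weakly continuous because $0\le s_{k+1}\le s_k$. By induction, these statements hold for all $k$.

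We claim that $O_{N+1}=\emptyset$. Suppose that $x\in O_{N+1}$. By (a), the functional
$$\sum_ka_kd_k\mapsto\Big\langle\sum_ka_kA_k(x),x\Big\rangle$$
is well defined and has norm at most 1. By the Hahn–Banach theorem and reflexivity, it is represented by some $x'\in B$. Then, $-\langle y_k,x'\rangle=V_k(x)>b_k$ for all $k$, contrary to (6).

Thus, for each $x$, there is a largest index $\kappa=\kappa(x)\le N$ with $x\in O_\kappa$, and it satisfies $V_\kappa(x)\le b_\kappa$.

*Step 3: The operator.* Put $t_1\equiv1$ and, for $k\ge2$,
$$t_k(x)=\min\Big\{1,\ \frac{(V_{k-1}(x)-b_{k-1})^++|\langle A_k(x),x\rangle|}{\eta}\Big\}.$$
Define
$$Ax=\sum_{k=1}^Nt_1(x)\cdots t_k(x)\,A_k(x).$$
The $k$th term is weak-to-norm continuous on $O_k$. It is weakly continuous at every other point, because $A_k$ is weakly continuous and vanishes there, while the coefficient is bounded. Hence, $A$ is weakly continuous.

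Let $x_n\to x$ in norm, and let $\kappa=\kappa(x)$. The first $\kappa$ terms of $Ax_n$ converge in norm to those of $Ax$. If $\kappa<N$, then $(V_\kappa(x_n)-b_\kappa)^+\to0$, and $A_{\kappa+1}(x_n)$ is bounded and weakly null. Therefore, $t_{\kappa+1}(x_n)\to0$. The remaining terms thus tend in norm to $0$, which is their value at $x$. Hence, $A$ is norm continuous.

*Step 4: The estimate.* Fix $x$, and let $\kappa=\kappa(x)$. If $t_k(x)=1$ for all $k\le\kappa$, then $\|Ax\|=\|y_\kappa\|$ by (a), and $-\langle Ax,x\rangle=V_\kappa(x)\le b_\kappa$. The conclusion follows from (7).

Otherwise, let $k\le\kappa$ be the first index with $t_k(x)<1$. Then, $k\ge2$ and
$$V_{k-1}(x)+|\langle A_k(x),x\rangle|<b_{k-1}+\eta\le b_k.$$
It follows that $V_k(x)<b_k$, so that $k=\kappa$ and
$$Ax=A_1(x)+\dots+A_{k-1}(x)+t_k(x)A_k(x).$$
By (a), (4), and the convexity of the norm, $\|y_{k-1}\|\le\|Ax\|\le1$. Finally,
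$$-\langle Ax,x\rangle<b_{k-1}+\eta\le\psi(\|y_{k-1}\|)-\eta\le\psi(\|Ax\|)-\eta.\qquad\square$$

**Theorem 3.2.** Let $E=\ell_p$ or $E=L_p$. Then, $\Gamma(E)=D(E^*)$. More precisely:

(i) Every weakly continuous $A:B\to B^*$ has a point $\bar x$ with $\operatorname{gap}(A\bar x,\bar x)\le D(E^*)$.

(ii) For each $\delta<D(E^*)$, there is $A:B\to B^*$, both weakly continuous and norm continuous, such that $\inf_{x\in B}\operatorname{gap}(Ax,x)>\delta$.

**Proof.** For (i), apply Theorem 3.1 with $I$ and $Y$ singletons, $Z=\mathbb R$, $\omega=1$, and $S\equiv X=B$.

For (ii), choose $y\in B^*$ and a probability vector $(\pi_n)_{n\le N}$ such that
$$\sum_n\pi_n\|Q_ny\|-\Big\|\sum_n\pi_nQ_ny\Big\|>\delta.$$
Then, $\sum_n\pi_n\operatorname{gap}(Q_ny,x)>\delta$ for all $x\in B$. Apply Lemmas 3.1 and 3.2 with $\psi(t)=t-\delta$. □

In $\ell_p$, we can also decide which bounds depending on $\|A\bar x\|$ are valid.

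**Theorem 3.3.** Let $E=\ell_p$, and let $\psi:[0,1]\to\mathbb R$ be nondecreasing. The following statements are equivalent:

(i) Every weakly continuous $A:B\to B^*$ has a point $\bar x$ with $-\langle A\bar x,\bar x\rangle\ge\psi(\|A\bar x\|)$.

(ii) The same holds for every $A$ that is both weakly continuous and norm continuous.

(iii) There is $w\in L_p$ with $\|w\|_p\le1$ such that $\int_0^{t^q}w\ge\psi(t)$ for all $t\in[0,1]$.

**Proof.** Clearly, (i) implies (ii).

Assume (iii). For $y\in B^*$ with coordinates $y(n)$, put $\tau_n=\sum_{k\le n}|y(k)|^q$ and
$$\xi_n(y)=-\frac1{y(n)}\int_{\tau_{n-1}}^{\tau_n}w,$$
with $\xi_n(y)=0$ when $y(n)=0$. The Hölder inequality gives
$$|\xi_n(y)|^p\le\int_{\tau_{n-1}}^{\tau_n}|w|^p.$$
Hence, $\xi=(\xi_n)$ maps $B^*$ into $B$, and $\xi_n$ is a continuous function of $y(1),\dots,y(n)$, including at $y(n)=0$. Thus, $\xi$ is weakly continuous, and
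$$-\langle y,\xi(y)\rangle=\int_0^{\|y\|^q}w\ge\psi(\|y\|).$$
A fixed point of $\xi\circ A$, which exists by Theorem 2.1, gives (i).

Suppose that (iii) fails. The unit ball of $L_p$ is weakly compact, so there are $t_1<\dots<t_N$ in $[0,1]$ at which the inequalities in (iii) cannot be satisfied simultaneously. Put $t_0=0$. Let $y(k)=(t_k^q-t_{k-1}^q)^{1/q}$ for $k\le N$, and let the other coordinates vanish. Then, $\|Q_ky\|=t_k$.

Given $x\in B$, let $w$ equal $-x(k)y(k)^{1-q}$ on each nonempty interval $(t_{k-1}^q,t_k^q)$, and $0$ elsewhere. Since $p(q-1)=q$,
$$\|w\|_p\le1,\qquad\int_0^{t_k^q}w=-\langle Q_ky,x\rangle.$$
Hence, no $x\in B$ satisfies $-\langle Q_ky,x\rangle\ge\psi(t_k)$ for all $k$. Lemmas 3.1 and 3.2 give an operator that violates (ii) and satisfies $\|Ax\|\ge t_1$. □

**Corollary 3.1.** Let $E=\ell_p$.

(i) We have $\Gamma(\ell_p)=D(\ell_q)=\gamma_p$. Thus, Theorem 3.1 holds with $\delta_i=\gamma_p$ when $E_i=\ell_p$, and with no smaller constant.

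(ii) Let $0<a\le1$ and $c=\big(1+q^{1-p}\log(1/a)\big)^{-1/p}$. Every weakly continuous $A$ on $B$ with $a\le\|Ax\|\le1$ has a point $\bar x$ with
$$\operatorname{gap}(A\bar x,\bar x)\le(1-c)\|A\bar x\|.$$
The factor $1-c$ is optimal.

**Proof.** Let $w_0>0$ be nonincreasing on $[0,1]$ and constant on $[0,\sigma]$, where $0<\sigma\le1$, and let $\|w_0\|_p=1$. We claim that no $w$ with $\|w\|_p\le1$ satisfies
$$\int_0^\tau w>\int_0^\tau w_0,\qquad\forall\tau\in[\sigma,1].\tag{8}$$
Indeed, there is a nonzero finite positive measure $\mu$, supported on $[\sigma,1]$, such that $w_0(s)^{p-1}=\mu([s,1])$ almost everywhere. Integrating (8) against $\mu$ gives $\int w\,w_0^{p-1}>\int w_0^p=1$, contrary to the Hölder inequality.

(i) Take $\sigma=\exp(1-q^p)$ and $w_0(\tau)=q^{-1}\max\{\tau,\sigma\}^{-1/p}$. Then,
$$\|w_0\|_p^p=q^{-p}\big(1+\log(1/\sigma)\big)=1.$$
For $\tau\ge\sigma$,
$$\int_0^\tau w_0=\tau^{1/q}-\frac{\sigma^{1/q}}p=\tau^{1/q}-\gamma_p.$$
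For $\tau\le\sigma$, the integral is the tangent at $\sigma$ to the concave function $\tau^{1/q}-\gamma_p$, and so it lies above that function. Hence, $\psi(t)=t-\gamma_p$ satisfies Theorem 3.3(iii). By the claim, $\psi(t)=t-\delta$ does not when $\delta<\gamma_p$. Theorems 3.2 and 3.3 give (i).

(ii) Take $\sigma=a^q$. Let $w_0=ca^{1-q}$ on $[0,\sigma]$, and let $w_0(\tau)=cq^{-1}\tau^{-1/p}$ on $(\sigma,1]$. This function is nonincreasing, $\|w_0\|_p=1$, and $\int_0^{t^q}w_0=ct$ for $t\ge a$.

For $c'\ge c$, let $\psi(t)=c't$ on $[a,1]$ and $\psi=-1$ on $[0,a)$. Theorem 3.3(iii) holds for $c'=c$, which proves the estimate. By the claim, it fails for $c'>c$. The inequalities with $t<a$ are automatic, so the points $t_k$ in the proof of that theorem can be taken in $[a,1]$. The resulting operator then satisfies $\|Ax\|\ge a$. □

**Theorem 3.4.** Every separable reflexive space satisfies $\Gamma(E)\le\gamma_*$, and $\Gamma(L_p)\to\gamma_*$ as $p\downarrow1$.

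**Proof.** The upper bound is contained in Theorem 3.1. By Theorem 3.2, it remains to show that $\liminf_{q\to\infty}D(L_q)\ge\gamma_*$.

Fix $c\in(0,1]$ and positive integers $N$ and $j$. For $k\le N$, put
$$m_k=\frac{N-k+1}N,\qquad\alpha_k=G_c(m_k),\qquad J_k=[2^{-jk},2^{1-jk}).$$
The $J_k$ are disjoint dyadic intervals. Let $f_n$ equal $\alpha_k$ on $J_k$ for $k\le n$, and $-c$ elsewhere. Put $y=f_N$, so that $\|y\|_q\le1$ for all $q$.

We have $Q_{jn}f_n=f_n$. The function $y-f_n$ is bounded by 2 and vanishes outside $[0,2^{1-j(n+1)})$. Consequently,
$$\|Q_{jn}y-f_n\|_\infty\le2^{2-j},\qquad Q_{jn}y=\alpha_n\ \text{ on }J_n.$$
The average $N^{-1}\sum_nf_n$ equals $m_k\alpha_k-(1-m_k)c$ on $J_k$, and $-c$ elsewhere. Since $0\le m_k\alpha_k\le c(2-m_k)$, all these values lie in $[-c,c]$.

Give weight $1/N$ to each of the indices $j,2j,\dots,Nj$ in Definition 2.1. The $L_q$ norm of a bounded function tends to its $L_\infty$ norm, and so
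$$\liminf_{q\to\infty}D(L_q)\ge\frac1N\sum_{k=1}^NG_c(m_k)-c-2^{2-j}.$$
Let $j,N\to\infty$ and use (2). □

**Remark 3.1.** In Corollary 3.3 of Ref. 1, take a single index, the space $\ell_2$ with its weak topology, $Z=\mathbb R$, and $\sigma$ the family of finite sets. The operator space is then $\ell_2$ with its weak topology, which is quasicomplete. Let
$$X=Y=B,\quad S\equiv B,\quad T(x)=\{Ax\},\quad\theta(x,y)=y,\quad\eta(u,x)=(u-x)/2.$$
That corollary would give a point of zero gap for every weakly continuous $A:B\to B^*$. It therefore fails for this $\sigma$, as can already be seen from Ref. 4. Corollary 3.1 above gives the exact amount of the failure on the ball. The difficulty does not arise when $X_i\in\sigma$, since the evaluation map is then continuous on $Y_i\times X_i$.

## 4. Systems of Quasisaddle-Point Problems

In this section, the constraint sets need not be balls. The quasiminimax theorem of Ref. 1 requires jointly continuous functions, which excludes the inner product on the weakly compact unit ball of $\ell_2$. We find the exact cost of admitting this term.

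**Theorem 4.1.** For each $i\in I$, let $X_i$ and $Y_i$ be nonempty closed convex subsets of the unit ball of $\ell_2$, with the weak topology. Let $S_i:X\to2^{X_i}$ and $T_i:X\to2^{Y_i}$ be upper and lower semicontinuous, with nonempty closed convex values. Let
$$\Lambda_i(u,v)=\langle v,u\rangle+h_i(u,v),$$
where $h_i:X_i\times Y_i\to\mathbb R$ is jointly weakly continuous, convex in $u$, and concave in $v$. Then, there is $(\bar x,\bar y)\in X\times Y$ such that, for each $i\in I$, $\bar x_i\in S_i(\bar x)$, $\bar y_i\in T_i(\bar x)$, and
$$\max_{v\in T_i(\bar x)}\Lambda_i(\bar x_i,v)-\min_{u\in S_i(\bar x)}\Lambda_i(u,\bar y_i)\le\frac12.\tag{9}$$
The constant $1/2$ is optimal, even when $I$ is a singleton, $h$ is linear, $T$ is single-valued, and the values of $S$ are segments.

**Proof.** The functions $\Lambda_i^n(u,v)=\langle Q_nv,u\rangle+h_i(u,v)$ are jointly weakly continuous. Let $\Phi_i(x)$ be the set of $(z,w)\in S_i(x)\times T_i(x)$ such that
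$$\Lambda_i^n(z,v)-\Lambda_i^n(u,w)\le\tfrac12,\qquad\forall n\ge1,\ u\in S_i(x),\ v\in T_i(x).$$
The values of $\Phi_i$ are convex. Its graph is closed, because $S_i$ and $T_i$ have closed graphs and are lower semicontinuous.

We use Lemma 2.1 to show that $\Phi_i(x)\ne\emptyset$. A convex combination of the defining functions is an expectation over a random triple $(\nu,u,v)$ taking finitely many values in $\mathbb N\times S_i(x)\times T_i(x)$. Take $z=\mathbb Eu$ and $w=\mathbb Ev$. By the Jensen inequality,
$$\mathbb E\,h_i(z,v)\le h_i(z,w)\le\mathbb E\,h_i(u,w),$$
so the terms involving $h_i$ contribute at most zero. The $k$th coordinate contributes to the bilinear terms the amount
$$R_k=\mathbb E[v(k)1_{\nu\ge k}]\;\mathbb E[u(k)1_{\nu<k}]-\mathbb E[v(k)1_{\nu<k}]\;\mathbb E[u(k)1_{\nu\ge k}].$$
Let $m_k$ be the probability that $\nu\ge k$. Applying the Cauchy–Schwarz inequality to each expectation, and then in $\mathbb R^2$, we obtain
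$$|R_k|\le\sqrt{m_k(1-m_k)}\,\big(\mathbb E\,v(k)^2\big)^{1/2}\big(\mathbb E\,u(k)^2\big)^{1/2}.$$
Hence,
$$\sum_kR_k\le\tfrac12\big(\mathbb E\|v\|^2\big)^{1/2}\big(\mathbb E\|u\|^2\big)^{1/2}\le\tfrac12,$$
and $\Phi_i(x)\neq\emptyset$. By Theorem 2.1, there is $(\bar x,\bar y)$ with $(\bar x_i,\bar y_i)\in\Phi_i(\bar x)$ for all $i$. Letting $n\to\infty$ gives (9).

For optimality, let $X=Y=B$, and let $\alpha,\beta>0$ satisfy $\alpha^2+\beta^2=1$. Let $g_0$ be the first unit vector. Let $\zeta$ be a path of the form (5) orthogonal to $g_0$, extended by $\zeta(0)=0$. Define
$$y(x)=\zeta\big(\langle g_0,x\rangle^+\big),\qquad g(x)=\alpha g_0+\beta y(x),$$
$$S(x)=[-g(x),g(x)],\qquad T(x)=\{y(x)\},\qquad\Lambda(u,v)=\Big\langle v-\frac\beta{2\alpha}g_0,\,u\Big\rangle.$$
The maps $y$ and $g$ are weakly continuous with values in $B$, so the hypotheses hold.

If $x\in S(x)$, then $x=tg(x)$ with $|t|\le1$, and $\langle g_0,x\rangle=\alpha t$. Therefore, $\Lambda(g(x),y(x))$ equals $\beta/2$ when $t>0$ and $-\beta/2$ when $t\le0$. In both cases, the left side of (9) equals $(1+|t|)\beta/2\ge\beta/2$. Let $\beta\to1$. □

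**Remark 4.1.** In this example, take $\alpha^2=1/3$ and $Ax=\sqrt{2/3}\,\big(y(x)-g_0/\sqrt2\big)$. Then, $\|Ax\|\le1$, and every $x\in S(x)$ satisfies
$$\max_{u\in S(x)}\langle Ax,x-u\rangle\ge1/3>\gamma_2.$$
Thus, the constant $\gamma_2$ does not extend from moving balls to arbitrary moving convex subsets of the unit ball.

## 5. Debreu-Type Equilibrium Problem

In this section, we apply Theorem 3.1 to constrained games whose payoffs need not be jointly weakly continuous. Let $E_i,X_i,Z_i,P_i,\omega_i$ and the moving balls $S_i$ be as in Section 1. Let $\varphi_i:X\to Z_i$, and write $x=(x^i,x_i)$.

**Theorem 5.1.** For each $i\in I$, assume that there is $\theta_i:X\to L(E_i,Z_i)$ satisfying conditions (i)–(iii) of Theorem 3.1 and
$$\varphi_i(x^i,u)-\varphi_i(x)-\langle\theta_i(x),u-x_i\rangle\in P_i,\qquad\forall x\in X,\ u\in X_i.$$
Let $\delta_i=\gamma_p$ if $E_i=\ell_p$, let $\delta_i=D(L_q)$ if $E_i=L_p$, and let $\delta_i=\gamma_*$ otherwise. Then, there is $\bar x\in X$ such that, for each $i\in I$, $\bar x_i\in S_i(\bar x)$ and
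$$\varphi_i(\bar x^i,u)-\varphi_i(\bar x)+\delta_ir_i(\bar x)\omega_i\in P_i,\qquad\forall u\in S_i(\bar x).$$
Already for two players with scalar bilinear payoffs, the constants for $\ell_p$ and $L_p$ are optimal, and $\gamma_*$ is the least constant valid for all separable reflexive spaces.

**Proof.** Existence follows from Theorem 3.1, with each $Y_i$ a singleton, and Corollary 3.1.

For optimality, let $E=\ell_p$ or $E=L_p$, let $\delta<\Gamma(E)$, and take $A$ from Theorem 3.2(ii). Put
$$X_1=B,\quad X_2=B^*,\quad S_1\equiv B,\quad S_2(x)=\{Ax_1\},\quad\varphi_1(x)=\langle x_2,x_1\rangle,\quad\varphi_2=0.$$
The hypotheses hold with $\theta_1(x)=x_2$, $\theta_2=0$, $r_1=1$, $r_2=0$, and $\omega_1=\omega_2=1$. At every feasible point, the first player can reduce $\varphi_1$ by $\operatorname{gap}(Ax_1,x_1)>\delta$. The assertion about $\gamma_*$ follows from Theorem 3.4. □
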